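# The price of a fixed design for incomplete U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** If its $M$ subsamples are drawn afresh, an incomplete U-statistic differs from the complete one by $O(\sqrt{u/M})$ with probability $1-e^{-u}$. We ask whether one design, chosen once, can guarantee this for all bounded kernels and all distributions. For every fixed degree, and budgets between $n^{1+\eta}$ and a small multiple of $n^2$, the best possible error has the exact order $\sqrt{u/M}+(u/(n\ln n))^2$. It is attained by almost all designs and, in degree two, by Ramanujan graphs. At budget $n^2$ random designs cease to be optimal: in degree three we determine the optimum and attain it with a Latin square.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent with law $\mu$ on a space $\mathcal X$, and that $K:\mathcal X^m\to[-1,1]$ is a symmetric measurable kernel of degree $m\ge2$. A *design* with *budget* $M$ is a sequence $\mathbf W=(W_1,\dots,W_M)$ of $m$-element subsets of $\{1,\dots,n\}$. The complete and the incomplete U-statistic are
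$$
U=\binom nm^{-1}\sum_{|W|=m}K(\mathbf X^W),\qquad U_{\mathbf W}=\frac1M\sum_{i=1}^MK(\mathbf X^{W_i}),
$$
where $\mathbf X^W=(X_k)_{k\in W}$. For independent uniform $W_i$, Hoeffding's inequality [11], applied conditionally on the data, gives
$$
\Pr\big\{|U_{\mathbf W}-U|>\sqrt{2u/M}\big\}\le 2e^{-u}.\tag{1}
$$

The probability in (1) includes the draw of the design. It follows that most designs are good for a given pair $(K,\mu)$, but the exceptions depend on the pair. A design that is tabulated, or generated from a fixed seed, should be good for all pairs. We therefore study
$$
\Delta(\mathbf W,u)=\inf\big\{t:\ \Pr\{|U_{\mathbf W}-U|>t\}\le e^{-u}\text{ for all }\mathcal X,\mu,K\big\},
$$
where only the data are random. Can a fixed design achieve $\Delta(\mathbf W,u)=O(\sqrt{u/M})$?

It can up to a critical confidence level, and not beyond. For $n^{1+\eta}\le M\le n^2/(2m^2)$ and $u_0\le u\le n\ln n$ we prove
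$$
\min_{\mathbf W}\Delta(\mathbf W,u)\asymp\sqrt{\frac uM}+\Big(\frac u{n\ln n}\Big)^2.\tag{2}
$$
So the critical value of $u$ has order $(n^4\ln^4n/M)^{1/3}$. The second term has a simple cause. With probability $e^{-u}$, about $u/\ln n$ observations can display their own indices, and the kernel can then recognize which pairs of them the design contains. Most of the work goes into showing that a kernel can do nothing worse.

Our constants depend on $m$ and $\eta$. We do not determine the optimum for budgets above $n^2$ or of size $n^{1+o(1)}$. Notation and earlier work are collected in Section 2, the theorems in Section 3 and their proofs in Section 4.

## 2 Preliminaries

Fix $m\ge2$ and $\eta\in(0,1]$. The relations $\lesssim,\gtrsim,\asymp$ hold up to positive factors depending only on $m$ and $\eta$, and $\kappa$ denotes such a factor. We assume throughout that $n\ge n_0(m,\eta)$. The letter $u_0$ stands for a sufficiently large absolute constant, and $[n]=\{1,\dots,n\}$.

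An *array of order $j$* is a family $a=(a_{\mathbf k})_{\mathbf k\in[n]^j}$ of real numbers. It has the Euclidean norm $\|a\|_2$ and defines the multilinear form
$$
a(x^1,\dots,x^j)=\sum_{\mathbf k}a_{\mathbf k}x^1_{k_1}\cdots x^j_{k_j}.
$$
Inserting vectors in only some positions gives an array of lower order, called a *contraction*. For $p\ge1$ let
$$
\mathcal B_p=\{x\in[-1,1]^n:\|x\|_2^2\le p\},\qquad N_p(a)=\sup_{x^i\in\mathcal B_p}|a(x^1,\dots,x^j)|,\qquad\omega_p=\min\{1,\sqrt{p/n}\}.
$$
Every $x\in\mathcal B_p$ satisfies $\|x\|_1\le n\omega_p$. The letter $\epsilon$ is reserved for vectors of independent uniform signs.

### 2.1 A brief history

Blom [3] and Lee [16] compared designs by their variance, a criterion that favors balanced incomplete block designs. Clémençon, Colin and Bellet [4] extended (1) to VC classes of kernels, again with a fresh design. Miglioli and Awan [18] prove Berry–Esseen bounds for deterministic designs.

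Closest to our question is the work of Maurer [17]. His Bernstein inequality for $U_{\mathbf W}-\mathbb EU$ holds for every fixed design and depends on it only through the numbers of subsamples containing a given point or pair. For random designs he shows that the budget $n^2$ recovers the order of his bound for the complete statistic. In the worst case over kernels his inequality contains a term of order at least $u/\sqrt M$, where (1) has $\sqrt{u/M}$. Ke [12] treats arbitrary designs by edge coloring, with deviations of order at least $\sqrt{u/n}$ whatever the budget.

One can also apply to $U_{\mathbf W}-U$ the general inequalities of Giné, Latała and Zinn [10] and Adamczak [1]. They contain a term of order $u^m/M$, so they give the rate (1) at most for $u\lesssim M^{1/(2m-1)}$. For $m=2$ another of their terms also requires $u\lesssim\sqrt n$. The critical level in (2) exceeds $n^{2/3}$ in every degree.

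The use of expanders in place of independent sampling is classical; see Gillman [9].

## 3 Results

We describe a design by the amount by which it over- or under-represents each small set of indices.

**Definition 3.1.** For $j\le m$ and $\mathbf k\in[n]^j$ with distinct entries, let $R_{\mathbf k}$ be the number of $i$ with $k_1,\dots,k_j\in W_i$, and put
$$
c^j_{\mathbf k}=\frac{R_{\mathbf k}}M-\pi_j,\qquad\pi_j=\binom mj\Big/\binom nj\le\Big(\frac mn\Big)^j.
$$
Set $c^j_{\mathbf k}=0$ if two entries coincide. Define
$$
V=\sum_{j=1}^m\|c^j\|_2^2,\qquad C=\max_k\frac{R_k}M,\qquad C_2=\max_{k\ne l}\frac{R_{kl}}M,
$$
$$
\Lambda=\max_{\emptyset\ne S_1,\dots,S_m\subset[n]}\frac{|c^m(1_{S_1},\dots,1_{S_m})|}{\sqrt{|S_1||S_2|}},\qquad L=\Lambda+\sqrt{CC_2}.
$$
The design is *balanced* if $c^2=0$.

The quantities $R_k$, $R_{kl}$ and $C$ are those of [17], and $\Lambda$ is a version of Thomason's jumbledness [20]. The main inequality holds for every design.

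**Theorem 3.2.** For $u\ge1$,
$$
\Delta(\mathbf W,u)\lesssim\sqrt{Vu}+n^\eta Lu+\Big(\frac u{n\ln n}\Big)^2.
$$
If $\mathbf W$ is balanced, the last term may be multiplied by $\omega_u$.

So do the following lower bounds.

**Theorem 3.3.** Let $u_0\le u\le n\ln n$.

(i) If $2\le j\le m$ and a fraction $\vartheta$ of the $j$-element subsets of $[n]$ is contained in no $W_i$, then
$$
\Delta(\mathbf W,u)\gtrsim\vartheta\Big(\min\Big\{1,\sqrt{\frac uM}\Big\}+\Big(\frac u{n\ln n}\Big)^j\Big).
$$

(ii) If $m\ge3$ and $M\le n^2$, then
$$
\Delta(\mathbf W,u)\gtrsim\min\Big\{1,\sqrt{\frac uM}\Big\}+\Big(\frac u{n\ln n}\Big)^2\omega_u.
$$

In (i) one always has $\vartheta\ge1-M\pi_j$, so $j=2$ gives the lower bound in (2). For the upper bound we need designs for which the middle term of Theorem 3.2 is negligible.

**Corollary 3.4.** Suppose that
$$
M\ge n^{1+\eta},\qquad V\lesssim\frac1M,\qquad L\lesssim\frac{\ln^2n}{\sqrt{nM}}.\tag{3}
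$$
Then for all $u\ge1$
$$
\Delta(\mathbf W,u)\lesssim\sqrt{\frac uM}+\Big(\frac u{n\ln n}\Big)^2,\tag{4}
$$
with the extra factor $\omega_u$ on the last term if $\mathbf W$ is balanced. For $m=2$, (3) holds if $\mathbf W$ is the edge set of a $d$-regular graph with $d\ge2n^\eta$ whose eigenvalues, apart from the largest, lie in $[-2\sqrt d,2\sqrt d]$.

*Proof.* Apply Theorem 3.2 with $\eta/20$ in place of $\eta$. The middle term is then $\lesssim n^{\eta/10}u/\sqrt{nM}$. If $u\le n^{1-\eta/5}$, this is at most $\sqrt{u/M}$. Otherwise it is at most $n^{-4\eta/10}u/n$, while the last term, even with the factor $\omega_u$, is at least $n^{-3\eta/10}u/(n\ln^2n)$.

For the graph we have $c^1=0$, $V\le2/M$ and $\sqrt{CC_2}=\sqrt d/M$. The matrix $Mc^2$ annihilates constant vectors, and its remaining eigenvalues are those of the graph shifted by $d/(n-1)$. Hence $\Lambda\le(2\sqrt d+1)/M$. Since $d=2M/n$, this gives (3). ∎

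In every degree a design drawn once at random has the same properties.

**Theorem 3.5.** Let $n^{1+\eta}\le M\le n^2$ and let the $W_i$ be independent and uniform. With probability at least $1-1/n$ the design satisfies (3), and hence (4), and the reverse of (4) holds for all $u\in[u_0,n\ln n]$.

**Remarks.** 1. This completes (2).

2. Let $\theta=\mathbb EU$ and $\sigma_1^2=\operatorname{Var}\mathbb E[K(X_1,\dots,X_m)\mid X_1]$. By [17, Corollary 3.4], for $u\ge1$ we have $U-\theta\le\sqrt{2m^2\sigma_1^2u/n}+(5m^2+4m/3)u/n$ with probability at least $1-e^{-u}$. For $u\le n$ the last term of (4) is below $u/n$. So a design satisfying (3) gives, for every $K$ and $\mu$ and with probability at least $1-2e^{-u}$,
$$
U_{\mathbf W}-\theta\le\sqrt{\frac{2m^2\sigma_1^2u}n}+\kappa\Big(\frac un+\sqrt{\frac uM}\Big).
$$
For $u>n$ this is trivial. For $u\le n^{1-\eta}$, one design with budget $n^2/u$ therefore reaches the order of the bound for the complete statistic, for which [17] uses $n^2$.

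3. At $M=n^2$ a typical random design keeps the rate (1) up to $u\asymp n^{2/3}\ln^{4/3}n$. Our last result shows that in degree three a balanced design keeps it up to $u\asymp n^{3/4}\ln n$, and that this is optimal.

**Theorem 3.6.** Let $m=3$ and $M=n(n-1)$. For $u_0\le u\le n\ln n$,
$$
\min_{\mathbf W}\Delta(\mathbf W,u)\asymp\frac{\sqrt u}n+\Big(\frac u{n\ln n}\Big)^2\min\Big\{1,\sqrt{\frac un}\Big\}.
$$
One balanced design attains this order for all these $u$.

## 4 Proofs

After symmetrization, $U_{\mathbf W}-U$ becomes a sum of Rademacher chaoses whose coefficients depend on the data. Section 4.1 bounds such a chaos in terms of the norm $N_p$ of its coefficients. Section 4.2 bounds this norm by successively replacing all observations in one argument of the kernel by a common value.

### 4.1 Rademacher chaos with small overlaps

We use the following theorem of Dilworth and Montgomery-Smith.

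**Theorem 4.1** [7]. For vectors $y_k$ in a normed space and $p\ge1$, up to absolute factors,
$$
\Big(\mathbb E\Big\|\sum_k\epsilon_ky_k\Big\|^p\Big)^{1/p}\asymp\mathbb E\Big\|\sum_k\epsilon_ky_k\Big\|+\sup_{x\in\mathcal B_p}\Big\|\sum_kx_ky_k\Big\|.
$$

For real $y_k$ the first term on the right can be omitted, because $\mathcal B_p$ contains the Euclidean unit ball.

For an array $a$ of order at least two and $i=1,2$, let $r_i(a)$ be the largest value of $\sum|a_{\mathbf k}|$ when the indices in some $i$ positions are held fixed. Put $b(a)=\sqrt{r_1(a)r_2(a)}$. These quantities do not increase if the entries are multiplied by numbers in $[-1,1]$, or if $a$ is contracted with vectors in $[-1,1]^n$ to an array of order at least two.

**Lemma 4.2.** Let $2\le j\le m$, $p\ge1$ and $0<\tau\le1$. For an array $a$ of order $j$ with $b(a)\le b$, write $v_a(\mathbf x)=a(x^1,\dots,x^{j-1},\cdot)\in\mathbb R^n$, where $\mathbf x$ ranges over $\mathcal B_p^{j-1}$. Each of the following sets contains a net with at most $4\exp(jp/\tau^2)$ points and the stated radius.

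(i) If $j\ge3$, the range of $v_a$, with Euclidean radius $\lesssim\tau^2\|a\|_2+\tau b\sqrt p$.

(ii) For any $n$ such arrays, the range of $(v_{a_1},\dots,v_{a_n})$, with radius $\lesssim\tau b\ln^jn$ in the maximum norm.

*Proof.* We use a Gaussian shift argument, as in Latała [15]. Let $\mathbf g$ be a standard Gaussian vector in $(\mathbb R^n)^{j-1}$. For nonempty $J\subset[j-1]$ let $a_J$ be the contraction of $a$ with the $x^i$, $i\in[j-1]\setminus J$. By multilinearity and orthogonality,
$$
\mathbb E\big(v_a(\mathbf x+\tau\mathbf g)-v_a(\mathbf x)\big)_k^2=\sum_{J\ne\emptyset}\tau^{2|J|}\|a_{J,k}\|_2^2,\tag{5}
$$
where $a_{J,k}$ is the part of $a_J$ with last index $k$.

The entries of $a_{J,k}$ are at most $r_2(a)$ in modulus, and their moduli sum to at most $r_1(a)$. So (5) is $\lesssim\tau^2b^2$. By Gaussian hypercontractivity, the expected maximum modulus of $n^2$ such polynomials is $\lesssim\tau b\ln^jn$.

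If there is some $i\in[j-1]\setminus J$, Cauchy–Schwarz applied to each entry of $a_J$ gives
$$
\|a_J\|_2^2\le r_2(a)\sum_{\mathbf k}|a_{\mathbf k}|(x^i_{k_i})^2\le b^2p.
$$
For $j\ge3$ the sum of (5) over $k$ is therefore $\lesssim\tau^4\|a\|_2^2+\tau^2b^2p$.

In both cases we have a map $v$ and a norm such that $\mathbb E\|v(\mathbf x+\tau\mathbf g)-v(\mathbf x)\|\le\varrho$ for all $\mathbf x\in\mathcal B_p^{j-1}$, where $\varrho$ has the order of the claimed radius. The set $E_{\mathbf x}=\{\mathbf y:\|v(\mathbf y)-v(\mathbf x)\|\le2\varrho\}$ contains $\mathbf x+\tau\mathbf g$ with probability at least $1/2$. A change of measure and Cauchy–Schwarz give
$$
\Pr\{\tau\mathbf g\in E_{\mathbf x}\}\ge\tfrac14\exp(-\|\mathbf x\|_2^2/\tau^2)\ge\tfrac14\exp(-jp/\tau^2).
$$
Points whose images are more than $4\varrho$ apart have disjoint sets $E_{\mathbf x}$. A maximal family of such images is the required net. ∎

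**Lemma 4.3.** For an array $a$ of order $2\le j\le m$, independent sign vectors $\epsilon^1,\dots,\epsilon^j$ and $p\ge1$,
$$
\|a(\epsilon^1,\dots,\epsilon^j)\|_{L^p}\lesssim\sqrt p\,\|a\|_2+N_p(a)+p\,b(a)\ln n.
$$

*Proof.* For $I\subset[j]$ let $\Phi_I=\mathbb E\sup|a(\cdots)|$, where the positions outside $I$ hold the sign vectors and the supremum is over vectors of $\mathcal B_p$ in the positions of $I$. Apply Theorem 4.1 to one position after another, each time moving the new supremum inside the expectations. This gives
$$
\|a(\epsilon^1,\dots,\epsilon^j)\|_{L^p}\lesssim\sum_I\Phi_I,
$$
the analogue of a Gaussian formula in [2]. We have $\Phi_I\le\sqrt p\|a\|_2$ for $|I|\le1$, and $\Phi_{[j]}=N_p(a)$. It remains to prove that for $|I|\ge2$ and $i\notin I$
$$
\Phi_I\lesssim\Phi_{I\cup\{i\}}+\sqrt p\,\|a\|_2+p\,b(a)\ln n.\tag{6}
$$

Contract $a$ with the sign vectors outside $I\cup\{i\}$ and call the result $a'$. Conditionally on these vectors we must bound $\mathbb E\sup_{\mathbf x}|\langle\epsilon^i,v_{a'}(\mathbf x)\rangle|$, with $i$ regarded as the last position. We chain along the nets of Lemma 4.2(i) for $\tau=2^{-t}$, $0\le t\le T=\lceil\log_2n\rceil$.

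The first net has $e^{O(p)}$ points. The expected maximum over it is at most a constant times the largest $L^p$-norm, which is $\lesssim N_p(a')$ by Theorem 4.1. By the sub-Gaussian maximal inequality, the links of level $t$ contribute
$$
\lesssim2^t\sqrt p\,\big(4^{-t}\|a'\|_2+2^{-t}b(a)\sqrt p\big).
$$
The remainder after level $T$ obeys the same bound by Cauchy–Schwarz, since $\sqrt n\le2^T$. Summing over $t$ and using $\mathbb E\|a'\|_2\le\|a\|_2$ and $\mathbb EN_p(a')=\Phi_{I\cup\{i\}}$ gives (6). ∎

### 4.2 Fixed designs

Let $c=c^j$ with $2\le j\le m$. For $x^1,\dots,x^j\in\mathcal B_p$ we have
$$
b(c)\lesssim L,\qquad|c(x^1,\dots,x^j)|\lesssim Lp\ln n,\tag{7}
$$
$$
\sum_{\mathbf k}|c_{\mathbf k}x^1_{k_1}\cdots x^j_{k_j}|\lesssim Lp\ln n+\prod_{i=1}^j\frac{\|x^i\|_1}n.\tag{8}
$$

To see this, note that $\pi_1\le C$ and $\pi_2\le C_2$, so $r_1(c)\lesssim C$ and $r_2(c)\lesssim C_2$. Next, $(m-j)!\,c^j$ is the contraction of $c^m$ with vectors of ones, so $|c(1_{S_1},\dots,1_{S_j})|\le\Lambda\sqrt{|S_1||S_2|}$. Split each $x^i$ into its positive and negative part and write these as integrals of indicators of level sets. For a nonnegative vector $x$ with decreasing rearrangement $x^*$,
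$$
\int_0^\infty|\{k:x_k>t\}|^{1/2}\,dt=\sum_kx_k^*(\sqrt k-\sqrt{k-1})\le\|x\|_2\sqrt{1+\ln n}.
$$
This proves (7). Inequality (8) follows from (7) and $|c_{\mathbf k}|\le c_{\mathbf k}+2\pi_j$.

The next lemma transfers a bound for $(f_k(z))_k$, with a common argument $z$, to $(f_k(X_k))_k$, after discarding $O(p/\ln n)$ coordinates. It is in the spirit of Rudelson's sampling lemma [19]. The proof uses the ghost sample of Vapnik and Chervonenkis [22], taken much larger than the real sample as in [6]. In Lemmas 4.4 and 4.5 the constants may also depend on $\ell$.

**Lemma 4.4.** Let $p\ge\ln n$, $\ell\ge1$ and $\sigma>0$. Let $\mathcal F$ be a family of measurable maps $f:\mathcal X\to[0,\infty)^n$, continuously parametrized by a compact metric space. Suppose that:

(a) $N_p(f(z))\le\sigma$ for all $f\in\mathcal F$ and $z\in\mathcal X$.

(b) For all points $(z_{kt})_{k,t\le n}$ and all $\tau\in[1/n,1]$, the set of matrices $(f_k(z_{kt}))_{k,t}$, $f\in\mathcal F$, can be covered by $\exp(\kappa p/\tau^2)$ balls of radius $\tau\sigma/p$ in the maximum norm.

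Then with probability at least $1-e^{-\ell p}$ there is for every $f\in\mathcal F$ a set $S\subset[n]$ such that
$$
|S|\lesssim\frac p{\ln n}\qquad\text{and}\qquad N_p\big((f_k(X_k)1_{k\notin S})_k\big)\lesssim n^\eta\sigma.
$$

*Proof.* Let $Q=\lceil n^{\eta/2}\rceil$. For each power of two $\tau\in[1/n,1]$ put
$$
\lambda_\tau=\frac{4Q\tau\sigma\ln n}p,\qquad s_\tau=\frac{\kappa'p}{\tau^2\ln n},
$$
with $\kappa'\ge1$ to be chosen. Let $E_\tau$ be the event that some $f$ has $f_k(X_k)>\lambda_\tau$ for more than $s_\tau$ indices $k$.

If $q$ coordinates of $f(z)$ exceed $\lambda_\tau/2$, then (a) gives $\min\{q,\sqrt{pq}\}\lambda_\tau/2\le\sigma$, whence $q\le s_\tau/(2Q)$. Because all $X_k$ have the same law,
$$
\sum_k\Pr\{f_k(X_k)>\lambda_\tau/2\}=\int|\{k:f_k(z)>\lambda_\tau/2\}|\,d\mu(z)\le\frac{s_\tau}{2Q}.
$$
Add $Q-1$ independent ghost copies of each $X_k$, forming an $n\times Q$ table, and evaluate $f_k$ on row $k$. If $f$ witnesses $E_\tau$, then with conditional probability at least $1/2$ no more than $s_\tau$ ghost values exceed $\lambda_\tau/2$.

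Permuting each row uniformly does not change the law of the table. We may thus fix the table and regard the position of the real observation in each row as independent and uniform. Take a cover as in (b). Its radius is at most $\lambda_\tau/4$. For each center let $G$ be the set of positions at which it exceeds $3\lambda_\tau/4$.

On the event just described, the set $G$ of a center close to $f$ contains more than $s_\tau$ real positions and at most $s_\tau$ ghost positions. For a given $G$, the probability that at least half of its positions are real is at most $2^{|G|}Q^{-|G|/2}$. Hence
$$
\Pr(E_\tau)\le2\exp(\kappa p/\tau^2)\,(4/Q)^{s_\tau/2}\le\exp\big(-(\ell+1)p/\tau^2\big)
$$
if $\kappa'$ is large enough. These probabilities sum to at most $e^{-\ell p}$.

Suppose that no $E_\tau$ occurs, and let $S=\{k:f_k(X_k)>\lambda_1\}$. Then $|S|\le s_1$. With $\tau_*<2/n$ the smallest value of $\tau$,
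$$
\sum_{k\notin S}f_k(X_k)^2\le\sum_\tau s_\tau(2\lambda_\tau)^2+n\lambda_{\tau_*}^2\lesssim\frac{(Q\sigma\ln n)^2}p.
$$
The lemma follows from $N_p(\cdot)\le\sqrt p\|\cdot\|_2$ and $Q\ln n\lesssim n^\eta$. ∎

Now let $X^i_k$, $i\le j$, $k\le n$, be independent with law $\mu$. Put
$$
\rho_1=0,\qquad\rho_t=\Big(\frac p{n\ln n}\Big)^2\omega_p^{\,t-2}\quad(t\ge2).
$$

**Lemma 4.5.** Let $p\ge\ln n$, $\ell\ge1$ and $\emptyset\ne I\subset[j]$. Let $h:\mathcal X^I\to[-1,1]$ be measurable, and put $a_{\mathbf k}=c_{\mathbf k}\,h((X^i_{k_i})_{i\in I})$. With probability at least $1-e^{-\ell p}$, all $\mathbf x\in\mathcal B_p^j$ satisfy
$$
|a(\mathbf x)|\lesssim n^\eta Lp+\rho_{|I|}P_I(\mathbf x),\qquad\text{where }P_I(\mathbf x)=\prod_{i\notin I}\frac{\|x^i\|_1}n.
$$

*Proof.* We may assume $c\ne0$. We use induction on $|I|$, for all $\eta$ and $\ell$ at once. If $I=\{i\}$, the factor $h(X^i_k)$ can be absorbed into $x^i_k$, and (7) applies.

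Let $|I|\ge2$ and fix $i\in I$. For $z\in\mathcal X$, replace every $X^i_k$ by $z$ in the definition of $a$. Let $v(\mathbf x,z)\in\mathbb R^n$ be the contraction of the resulting array in all positions except $i$, so that
$$
a(\mathbf x)=\sum_kx^i_k\,v_k(\mathbf x,X^i_k).
$$
Apply the induction hypothesis to $I\setminus\{i\}$, with $\eta/2$ and $\ell+2$. For each $z$, with probability at least $1-e^{-(\ell+2)p}$,
$$
|\langle x^i,v(\mathbf x,z)\rangle|\le\sigma+\zeta(\mathbf x)\|x^i\|_1\quad\text{for all }\mathbf x\in\mathcal B_p^j,\tag{9}
$$
where $\sigma=\kappa n^{\eta/2}Lp$ and $\zeta(\mathbf x)=\kappa\rho_{|I|-1}P_I(\mathbf x)/n$. Call $z$ *good* if (9) holds. This notion does not involve the variables $X^i_k$. By Fubini's theorem they are all good, except with probability $ne^{-(\ell+2)p}$.

Condition on the variables in the other positions and consider the family, indexed by $\mathbf x$,
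$$
f_k(z)=\big(|v_k(\mathbf x,z)|-\zeta(\mathbf x)\big)_+\,1\{z\text{ good}\}.
$$
Neither $v$ nor $\zeta$ depends on $x^i$, and $\mathcal B_p$ is closed under changing signs and setting coordinates to zero. Thus (9) gives hypothesis (a) of Lemma 4.4.

For hypothesis (b), apply Lemma 4.2(ii) to the arrays obtained by putting $X^i_k=z_{kt}$, one array for each $t$. The number $\zeta(\mathbf x)$ can be capped at $r_1(c)\le\sqrt n\,b(c)$ without changing $f$. Rounding it to a multiple of $b(c)/n$ then leaves at most $n^2\le e^{2p}$ possibilities. We obtain a cover by $\exp(O(p/\tau^2))$ balls of radius $\lesssim\tau b(c)\ln^jn$. By (7) this radius is at most $\tau\sigma/p$, after enlarging $\kappa$ if necessary.

We apply Lemma 4.4 with $\eta/2$ and $\ell+2$, and note that $\zeta(\mathbf x)\|x^i\|_1\le\kappa\rho_{|I|}P_I(\mathbf x)$. Except with probability $(n+1)e^{-(\ell+2)p}$, the following holds. For every $\mathbf x$ there is a set $S$ with $|S|\lesssim p/\ln n$ such that replacing $x^i$ by $x^i1_S$ changes $a(\mathbf x)$ by
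$$
\lesssim n^\eta Lp+\rho_{|I|}P_I(\mathbf x).
$$

Use this statement for two different elements of $I$ in succession. The replacements do not change $P_I(\mathbf x)$, and the total failure probability is at most $2(n+1)e^{-(\ell+2)p}\le e^{-\ell p}$. Afterwards two of the vectors indexed by $I$ have $\ell_1$-norm $\lesssim p/\ln n$, and the others have $\ell_1$-norm at most $n\omega_p$. By (8) the remaining value of the form is $\lesssim Lp\ln n+\rho_{|I|}P_I(\mathbf x)$. ∎

*Proof of Theorem 3.2.* Hoeffding's decomposition of $K$ provides symmetric kernels $h_j$ with $|h_j|\le2^j$, centered in each argument, such that
$$
U_{\mathbf W}-U=\sum_{j=1}^m\frac{Z_j}{j!},\qquad Z_j=\sum_{\mathbf k}c^j_{\mathbf k}\,h_j(X_{k_1},\dots,X_{k_j}).
$$
Hoeffding's inequality gives $\|Z_1\|_{L^u}\lesssim\sqrt{Vu}$.

Let $j\ge2$. By the decoupling inequality [5, Theorem 3.1.1], $\|Z_j\|_{L^u}$ is at most a constant depending on $j$ times the same norm with an independent sample in each argument. As $h_j$ is centered in each argument, we can then insert independent signs, at the cost of a factor two per argument. With $a_{\mathbf k}=2^{-j}c^j_{\mathbf k}h_j(X^1_{k_1},\dots,X^j_{k_j})$, Lemma 4.3 and (7) yield
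$$
\|Z_j\|_{L^u}\lesssim\sqrt{Vu}+Lu\ln n+\|N_u(a)\|_{L^u}.
$$

Put $q=\max\{u,\ln n\}$ and
$$
\beta(p)=n^{\eta/2}Lp+\Big(\frac p{n\ln n}\Big)^2\omega_p^{\,j-2}.
$$
For $t\ge1$ we have $N_u\le N_{tq}$ and $\beta(tq)\le t^m\beta(q)$. Lemma 4.5 with $I=[j]$ therefore gives $\Pr\{N_u(a)>\kappa t^m\beta(q)\}\le e^{-tq}$, and integration shows that $\|N_u(a)\|_{L^u}\lesssim\beta(q)$. If $u<\ln n$, then $\beta(q)\lesssim n^\eta Lu$, because $L\ge\pi_2\ge n^{-2}$. In all cases
$$
\|Z_j\|_{L^u}\lesssim\sqrt{Vu}+n^\eta Lu+\Big(\frac u{n\ln n}\Big)^2\omega_u^{\,j-2}.
$$
Sum over $j$ and use $\Pr\{|Z|>e\|Z\|_{L^u}\}\le e^{-u}$. For a balanced design $Z_2=0$, which gives the factor $\omega_u$. ∎

### 4.3 Random and balanced designs

*Proof of Theorem 3.5.* The constants can be chosen so that each estimate below fails with probability at most $1/(10n)$.

Let $Y_i$ be the indicator vector of the set of all tuples of distinct elements of $W_i$, of lengths $1,\dots,m$. Then $M^2V=\|\sum_i(Y_i-\mathbb EY_i)\|_2^2$. The diagonal terms of this square sum to $O(M)$. The off-diagonal terms are centered, and uncorrelated for different pairs $\{i,i'\}$. Each has variance at most
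$$
\mathbb E\langle Y_1,Y_2\rangle^2\lesssim\Pr\{W_1\cap W_2\ne\emptyset\}\lesssim1/n.
$$
Chebyshev's inequality gives $V\lesssim1/M$.

The variables $R_k$ and $R_{kl}$ are binomial with means $O(M/n)$ and $O(1)$. Bernstein's inequality and a union bound give $C\lesssim1/n$ and $C_2\lesssim(\ln n)/M$.

To bound $\Lambda$, note first that $Mc^2$ is a sum of $M$ independent centered symmetric matrices, each of norm $O(1)$ and with second moment of norm $O(1/n)$. The matrix Bernstein inequality [21] bounds $\Pr\{\|Mc^2\|_{\rm op}>t\}$ by $2n\exp(-t^2/(\kappa M/n+\kappa t))$. Hence
$$
\|Mc^2\|_{\rm op}\lesssim\sqrt{M/n}\,\ln n.\tag{10}
$$
Given $S_1,\dots,S_m$, put $\nu=M|S_1||S_2|/n^2$ and $D=Mc^m(1_{S_1},\dots,1_{S_m})$. Then $D$ is a sum of independent centered bounded variables with total variance $O(\nu)$. Bernstein's inequality and a union bound over the $2^{mn}$ choices of sets give $|D|\lesssim\sqrt{n\nu}+n$. By (10) we also have
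$$
|D|\lesssim\nu+\sum_{k\in S_1,\ l\in S_2,\ k\ne l}R_{kl}\lesssim\nu+\sqrt{n\nu}\,\ln n.
$$
Use the first estimate if $\nu\ge n$ and the second otherwise. This gives $|D|\lesssim\sqrt{n\nu}\ln n$, that is, $\Lambda\lesssim(\ln n)/\sqrt{nM}$. So (3) holds.

Finally, the fraction of pairs contained in no $W_i$ has mean $(1-\pi_2)^M\ge e^{-2m^2}$. Changing one $W_i$ alters it by at most $\pi_2$. By the bounded differences inequality the fraction is at least half its mean, except with probability $e^{-n^2/\kappa}$. Theorem 3.3(i) with $j=2$ gives the reverse of (4). ∎

*Proof of Theorem 3.6.* The lower bound is Theorem 3.3(ii). By Corollary 3.4 it suffices to construct a balanced design that satisfies (3) with $\eta=1/2$.

Write a Latin square of order $n$ as an operation $k\circ l$ on $[n]$. With probability tending to one, a uniformly random Latin square has the following two properties. First, it has a transversal, that is, $n$ cells with distinct rows, columns and symbols [13, 8]. Second, by Kwan and Sudakov [14], all $S_1,S_2,S_3\subset[n]$, with sizes $s_1,s_2,s_3$, satisfy
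$$
\Big|\,|\{(k,l)\in S_1\times S_2:k\circ l\in S_3\}|-\frac{s_1s_2s_3}n\Big|\lesssim\sqrt{s_1s_2s_3}\,\ln n+n\ln^2n.\tag{11}
$$
Fix such a square. Permuting columns and symbols preserves (11), so by the first property we may assume that $k\circ k=k$ for all $k$.

For $k\ne l$ the elements $k,l,k\circ l$ are then distinct. Let $\mathbf W$ consist of these $n(n-1)$ triples. Any two positions of a triple determine the third, so $R_{kl}=6$ for every pair. Thus $\mathbf W$ is balanced, $C=3/n$, $C_2=6/M$ and $V\le36/M$.

We have $M\pi_3=6/(n-2)$. Sum (11) over the six orderings of the three sets. The diagonal cells, the triples with repeated entries and the replacement of $n-2$ by $n$ contribute $O(n)$, so
$$
M|c^3(1_{S_1},1_{S_2},1_{S_3})|\lesssim\sqrt{ns_1s_2}\,\ln n+n\ln^2n.
$$
The left side is also at most $12s_1s_2$. Use the first bound if $s_1s_2\ge n$ and the second otherwise. We get $\Lambda\lesssim\sqrt n\,(\ln^2n)/M$, and (3) follows. ∎

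### 4.4 Proof of the lower bounds

*Proof of Theorem 3.3.* Let $Y=\sum_ky_k\epsilon_k$ with real coefficients. By Theorem 4.1 the ratio $\|Y\|_{L^{2p}}/\|Y\|_{L^p}$ is bounded by an absolute constant. Apply the Paley–Zygmund inequality to $|Y|^p$, with $p$ a small multiple of $u$, and bound $\|Y\|_{L^p}$ from below by Theorem 4.1. For $u\ge u_0$ and any nonempty set $T$ of indices this gives
$$
\Pr\Big\{|Y|\ge\kappa^{-1}\min\{1,\sqrt{u/|T|}\}\sum_{k\in T}|y_k|\Big\}>e^{-u/2}.\tag{12}
$$

Given a symmetric $h:\mathcal X^j\to[-1,1]$, let $K$ be the average of $h$ over all $j$-element subsets of its $m$ arguments. Then
$$
U_{\mathbf W}-U=\binom mj^{-1}\sum_{|J|=j}c^j_J\,h(\mathbf X^J).\tag{13}
$$
All our kernels have this form.

*The first term in (i).* Let $\mu$ be uniform on $[n^2]$, and choose the values of $h$ as independent signs, subject to symmetry. With probability at least $1/2$ the observations are distinct, and then (13) is a Rademacher sum.

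Let $T$ be the family of $j$-element sets contained in some $W_i$. Since the $c^j_J$ sum to zero, $\sum_{J\in T}c^j_J=\vartheta\binom mj$. We apply (12) and average over $h$ to select a deterministic kernel. This gives
$$
\Delta(\mathbf W,u)\gtrsim\vartheta\min\{1,\sqrt{u/|T|}\},\qquad|T|\le\min\Big\{\binom mjM,\ n^j\Big\}.\tag{14}
$$

*The second term in (i).* Let $s=\lfloor u/(2\ln(en))\rfloor\le n/2$. If $s<m$, the term is $\lesssim\vartheta n^{-j}$ and is covered by (14). So assume $s\ge m$.

For $S\subset[n]$ with $|S|=s$, let $\mathcal X=S\cup\{\oplus,\ominus\}$. Give mass $1/n$ to each element of $S$ and divide the rest equally between $\oplus$ and $\ominus$. Let $E$ be the event that $X_k=k$ for all $k\in S$ and $X_k\in\{\oplus,\ominus\}$ for all other $k$. Then
$$
\Pr(E)=n^{-s}(1-s/n)^{n-s}\ge(en)^{-s}\ge e^{-u/2}.
$$
By averaging we can choose $S$ with $\sum_{J\subset S}|c^j_J|\gtrsim\vartheta(s/n)^j$. Let $h=\operatorname{sgn}c^j$ on $S^j$ and $h=0$ elsewhere. On $E$ the expression (13) is $\gtrsim\vartheta(s/n)^j$. This proves (i).

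*Part (ii).* Since $M\pi_3=O(1/n)$, the first term follows from (i) with $j=3$. It dominates the second term if $s<m$, so assume $s\ge m$. If at least half of all pairs lie in no $W_i$, use (i) with $j=2$.

Otherwise at least half of the pairs $\{k,l\}$ have a third index $t$ with $c^3_{klt}\ge1/M-\pi_3\ge1/(2n^2)$. For a uniform $s$-element set $S$, the probability that $k,l\in S$ and $t\notin S$ is $\gtrsim(s/n)^2$. The expected modulus of a Rademacher sum is at least the modulus of any one coefficient. Hence there are $S$ and $y\in\{-1,1\}^n$ with
$$
\sum_{\{k,l\}\subset S}|d_{kl}|\gtrsim(s/n)^2,\qquad\text{where }d_{kl}=\sum_{t\notin S}c^3_{klt}y_t.
$$

Take $\mu$ and $E$ as before. Define a symmetric $h$ by $h(k,l,\oplus)=-h(k,l,\ominus)=\operatorname{sgn}d_{kl}$ for distinct $k,l\in S$, and $h=0$ on triples of any other type. Conditionally on $E$, the expression (13) is a Rademacher sum $\sum_{t\notin S}w_t\epsilon_t$ with
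$$
\sum_t|w_t|\ge\sum_tw_ty_t=\binom m3^{-1}\sum_{\{k,l\}\subset S}|d_{kl}|\gtrsim(s/n)^2.
$$
By (12) its modulus is $\gtrsim(s/n)^2\omega_u$ with conditional probability greater than $e^{-u/2}$. Together with $\Pr(E)\ge e^{-u/2}$ this proves (ii). ∎
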